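\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,times}
\newcommand{\R}{\mathbb{R}}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm1}{Algorithm}

\begin{document}
\title{Identification of Lipschitz controllers from data:\\ stability margins and lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

This manuscript studies how far the stability results of Fagiano and Novara \cite{FN} can be improved. They learn a controller from the data of an existing loop, and derive its stability from the condition
\begin{equation}
\gamma_f\gamma_\Delta<1-\gamma.\label{E:old}
\end{equation}
Here $\gamma$ is the contraction factor of the existing loop, $\gamma_f$ is the input gain of the plant, and $\gamma_\Delta$ is the Lipschitz constant of the learning error.

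We consider single-input plants with a constant input vector, and dense data with known, tight noise bounds. We ask for a deterministic algorithm that recovers any existing $\gamma_\kappa$-Lipschitz controller, keeps the Lipschitz constants of its estimates bounded, and stabilizes all but a vanishing fraction of the operating points. With two or more states and the Euclidean norm, we prove that such an algorithm exists if
\begin{equation}
2\gamma_f\gamma_\kappa<\mu\doteq\frac{1-\gamma^2}{2\gamma},\label{E:new}
\end{equation}
and that none exists if $2\gamma_f\gamma_\kappa>\mu$, even for noise-free data. In the $\infty$-norm used in \cite{FN}, the critical value is again $\mu$ when $\gamma\le1/3$, and it lies between $8\mu/9$ and $\mu$ otherwise. With one state there is no limit. If every operating point has to be stabilized, or if the noise bound is unknown, the critical value falls back to the margin $1-\gamma$ of \eqref{E:old}.

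\section{Problem formulation}

An unknown plant with state $y\in\R^n$, input $u\in\R$ and disturbance $e_s$ is operated by an unknown controller $\kappa$:
\[
y(t+1)=h(y(t))+Bu(t)+e_s(t),\qquad u(t)=\kappa(y(t)).
\]
The closed-loop map is $g\doteq h+B\kappa$. In \cite{FN} the input may enter nonlinearly. The narrower class used here strengthens the lower bounds, but it is a restriction for the positive results. Throughout, $\|\cdot\|$ is either the Euclidean norm or the $\infty$-norm, and Lipschitz constants refer to this norm.

\begin{assumption}\label{A:sys}
For known numbers $\gamma\in(0,1)$ and $\gamma_f,\gamma_\kappa>0$, the map $g$ is $\gamma$-Lipschitz on $\R^n$, $\kappa$ is $\gamma_\kappa$-Lipschitz on $\R^n$, and $0<\|B\|\le\gamma_f$.\hfill$\square$
\end{assumption}

If a constant command $s$ is added to the output of $\kappa$, the undisturbed loop converges exponentially to the unique solution $c(s)$ of
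\[
c(s)=g(c(s))+Bs.
\]
We call $c(s)$ the operating point $s$. The curve $c$ is Lipschitz with constant $\gamma_f/(1-\gamma)$. Data are collected on $Y\doteq\{y:\|y\|\le R\}$, where $R>\gamma_f/(1-\gamma)$ is known.

\begin{assumption}\label{A:dom}
The points $c(s)$, $s\in[-1,1]$, are interior to $Y$.\hfill$\square$
\end{assumption}

A data record, which may come from several experiments, consists of states $\tilde y(k)\in Y$ with the corresponding inputs and successor states:
\[
\tilde u(k)=\kappa(\tilde y(k))+d(k),\qquad \tilde y^+(k)=g(\tilde y(k))+v(k),\qquad k=0,1,\ldots
\]
We use the density and tightness conditions of \cite[Assumptions 5 and 7]{FN}, see also \cite{NFM}.

\begin{assumption}\label{A:data}
For known $\varepsilon,\varepsilon_g\ge0$, the pairs $(\tilde y(k),d(k))$ form a dense subset of $Y\times[-\varepsilon,\varepsilon]$, and the pairs $(\tilde y(k),v(k))$ form a dense subset of $Y\times[-\varepsilon_g,\varepsilon_g]^n$.\hfill$\square$
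\end{assumption}

Systems and records satisfying Assumptions \ref{A:sys}--\ref{A:data} are called admissible. Let $\hat\kappa$ be a learned controller and $\Delta\doteq\kappa-\hat\kappa$ its error function. To hold the operating point $s$, one applies
\begin{equation}
u(t)=\hat\kappa(y(t)+e_y(t))+u_0,\label{E:trim}
\end{equation}
where $e_y$ is sensor noise and $u_0=s+\Delta(c(s))$ is the offset that makes $c(s)$ an equilibrium. For $e_s=e_y=0$ the learned loop is
\begin{equation}
y(t+1)=F(y(t)),\qquad F(y)\doteq g(y)+B\big(s+\Delta(c(s))-\Delta(y)\big).\label{E:loop}
\end{equation}

\begin{definition}\label{D:stab}
The controller $\hat\kappa$ stabilizes the operating point $s$ if there are $C<\infty$ and $\rho\in(0,1)$ such that, under \eqref{E:trim},
\begin{equation}
\|y(t)-c(s)\|\le C\Big(\rho^t\|y(0)-c(s)\|+\sup_i\|e_s(i)\|+\sup_i\|e_y(i)\|\Big)\label{E:iss}
\end{equation}
whenever $y(0),\ldots,y(t-1)\in Y$.\hfill$\square$
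\end{definition}

This is the bound that \cite[Theorem 1]{FN} gives under \eqref{E:old}, once the origin is moved to the equilibrium. We allow no additive constant in \eqref{E:iss}, since with an unspecified constant the bound would hold for every trajectory in $Y$.

\medskip
\textbf{Problem} 1: find a deterministic algorithm that maps the first $N$ data to a controller $\hat\kappa_N:\R^n\to\R$ so that, for every admissible system and record:
\begin{enumerate}
\item the set of $s\in[-1,1]$ not stabilized by $\hat\kappa_N$ has (outer) Lebesgue measure tending to $0$ as $N\to\infty$;
\item $\hat\kappa_N\to\kappa$ uniformly on $Y$;
\item $\hat\kappa_N$ is $M$-Lipschitz, for some $M$ independent of $N$ and of the data.\hfill$\square$
\end{enumerate}

The first two requirements are precise versions of the stability and trajectory requirements of \cite{FN}. The third bounds the amplification of sensor noise. It replaces their low-complexity requirement, which we do not pursue.

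\section{Theoretical results and computation}

We first show that \eqref{E:old} can be relaxed when the error function is nearly constant along the curve $c$. We then give an algorithm that enforces this property without knowing the curve. Finally, we prove the lower bounds.

\subsection{Closed loop stability analysis}

With $\mu$ as in \eqref{E:new}, define
\[
\underline\mu\doteq\begin{cases}
+\infty&\text{if }n=1,\\
\mu&\text{if $n\ge2$, and the norm is Euclidean or }\gamma\le1/3,\\
\max\{8\mu/9,\,1-\gamma\}&\text{otherwise.}
\end{cases}
\]

\begin{theorem}\label{T:stab}
Let Assumption \ref{A:sys} hold and let $\gamma_f\gamma_\Delta<\underline\mu$. There is $\eta>0$, independent of $\Delta$ and $s$, with the following property. If $\Delta$ is $\gamma_\Delta$-Lipschitz on $\R^n$ and
\begin{equation}
|\Delta(c(s+x))-\Delta(c(s))|\le\eta|x|,\qquad\forall x\in\R,\label{E:flat}
\end{equation}
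then \eqref{E:iss} holds for all trajectories in $\R^n$.
\end{theorem}
\emph{Proof.} Given in the Appendix.\hfill$\square$

\medskip
The ratio between $\mu$ and the margin in \eqref{E:old} is $(1+\gamma)/(2\gamma)$, which is large when the existing loop is fast. The reason is that, under \eqref{E:flat}, the control error is governed by the distance of the state from the whole curve $c$, and an input error moves the state of a fast loop mostly along that curve. The value $\mu$ is attained in both norms, see the Example below.

The proof compares the state with a moving equilibrium, as in the equilibrium tracking bounds of contraction theory \cite{DB}. Other results on the transfer of stability or of trajectory bounds, such as \cite{ZAA} and, for linear gains, \cite{TaSIL}, assume differentiability and require the full Jacobian of the error to be small. Theorem \ref{T:stab} requires smallness along one curve only.

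\subsection{Learning algorithm}

The record depends only on $\kappa$, $g$ and the noise, so it does not reveal $B$ or the curve $c$. However, in the coordinates $y-g(y)$, each candidate curve is a line through the origin. The following algorithm smooths an estimate of $\kappa$ along all these lines at once.

\begin{algorithm1}\label{Alg}Controller learning.
\begin{enumerate}
\item Let $\mathcal F_N$ be the set of pairs $(\kappa',g')$ that have the Lipschitz bounds of Assumption \ref{A:sys} and fit the first $N$ data within the bounds of Assumption \ref{A:data}. Select $(\kappa_0,g_0)\in\mathcal F_N$.
\item Let $D_N$ be the diameter of $\mathcal F_N$ in the uniform norm on $Y$. Set $\sigma\doteq\min\{1,(D_N+1/N)^{1/3}\}$.
\item For $y\in\R^n$, let $A(y)$ be the unique solution of $A-g_0(A)=(1+\sigma)(y-g_0(y))$.
\item Return
\[
\hat\kappa_N(y)\doteq\int_0^1\kappa_0\big(y+t\sigma(A(y)-y)\big)\,dt.
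\]
\end{enumerate}
\hfill$\square$
\end{algorithm1}

The set $\mathcal F_N$ is the feasible function set of Set Membership identification \cite{MN}. An element is found by solving a convex feasibility problem for its values at the data points, and then applying the McShane or Kirszbraun extension. Any upper bound on $D_N$ that tends to zero can be used in step 2. The equation in step 3 is solved by iterating a contraction. The averaging length in step 4 is of order $\sigma^2$, which is large compared with the data uncertainty $\sigma^3$, and small enough to leave the Lipschitz constant almost unchanged.

\subsection{Asymptotic analysis}

\begin{theorem}\label{T:pos}
If $2\gamma_f\gamma_\kappa<\underline\mu$, then Algorithm \ref{Alg} solves \textbf{Problem} 1.
\end{theorem}
\emph{Proof.} Given in the Appendix.\hfill$\square$

\begin{corollary}\label{C:offset}
Let $2\gamma_f\gamma_\kappa<\underline\mu$ and apply Algorithm \ref{Alg} to an admissible record. Draw $u_0$ in \eqref{E:trim} uniformly from a fixed nondegenerate subinterval of $[-1,1]$. With probability tending to one, the loop has an equilibrium for which \eqref{E:iss} holds as in Definition \ref{D:stab}.
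\end{corollary}
\emph{Proof.} Given in the Appendix.\hfill$\square$

\medskip
Thus the offset need not be known: a small random one is enough. The next theorem is our main lower bound.

\begin{theorem}\label{T:neg}
Let $n\ge2$ and $2\gamma_f\gamma_\kappa>\mu$. For either norm and any $\varepsilon,\varepsilon_g\ge0$, \textbf{Problem} 1 has no solution. In fact, for every algorithm meeting requirements 2 and 3, there are an admissible system and record, and $\delta>0$, with the following property. For infinitely many $N$, the set of $s\in[-1,1]$ for which $c(s)$ is not a locally asymptotically stable equilibrium of \eqref{E:loop} has measure at least $\delta$.
\end{theorem}
\emph{Proof.} Given in the Appendix.\hfill$\square$

\medskip
In the proof, $g$ is a fixed linear map and $B$ is arbitrarily close to a fixed vector. The result therefore persists if the designer knows $g$ exactly and $B$ within any positive tolerance. The factor $2$ has a simple origin. An algorithm that recovers $\kappa$ must follow, on average, the slope seen in the data, while the true slope at a finer scale may be the opposite one. The boundary case $2\gamma_f\gamma_\kappa=\mu$, and the gap between $\underline\mu$ and $\mu$ for the $\infty$-norm with $\gamma>1/3$, are left open.

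The closest lower bounds we know are those of \cite{SPJ} on compounding imitation errors and of \cite{KM} on the violation of Lyapunov decrease. Both rely on states that the demonstrations visit rarely or never, and \cite{SPJ} proves small execution errors for smooth controllers when the demonstrations are well spread. In Theorem \ref{T:neg} the data cover all of $Y$, and one fixed system defeats the algorithm for arbitrarily large $N$. What fails is asymptotic stability; the trajectory deviation still tends to zero, by requirement 2. The idea of a critical Lipschitz constant goes back to Xie and Guo \cite{XG}, who found the value $3/2+\sqrt2$ for scalar adaptive control.

For bounded inputs and a large enough domain, dropping requirements 2 and 3 cannot raise the critical value of $2\gamma_f\gamma_\kappa$ above $2\mu$.

\begin{theorem}\label{T:free}
Let $n\ge2$, $\gamma_f\gamma_\kappa>\mu$, $\bar u>0$ and $R\ge(1+4\bar u)\gamma_f/(1-\gamma)$. Consider any deterministic algorithm that returns continuous controllers with values in $[-\bar u,\bar u]$. There are two admissible systems with a common record, a common controller $\kappa:\R^n\to[-\bar u,\bar u]$, and the following property. For every $N$, in one of the two systems, the set of $s\in[-1,1]$ for which \eqref{E:loop} has in $Y$ a second equilibrium or an orbit of period two has measure at least $1$.
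\end{theorem}
\emph{Proof.} Given in the Appendix.\hfill$\square$

\medskip
Hence half of the operating points are lost, whatever the number of data. The counting step in the proof is a form of Bagemihl's ambiguous point theorem \cite{Bag}.

\subsection{Uniform stability and parameter estimation}

The improvement over \eqref{E:old} depends on two features of \textbf{Problem} 1: a few operating points may be lost, and the noise bound is known. Both are needed.

\begin{theorem}\label{T:var}
Let $n\ge1$, and modify \textbf{Problem} 1 in one of the following ways:
\begin{description}
\item[(a)] all $s\in[-1,1]$ must be stabilized, for all sufficiently large $N$;
\item[(b)] the algorithm is not given $\varepsilon$, and must succeed for every value of it.
\end{description}
Each modified problem has a solution if $2\gamma_f\gamma_\kappa<1-\gamma$, and has none if $2\gamma_f\gamma_\kappa>1-\gamma$. Moreover, for any values of the constants, no deterministic estimator that is not given $\varepsilon$ converges to the least Lipschitz constant of $\kappa$ on $Y$ for all admissible records.
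\end{theorem}
\emph{Proof.} Given in the Appendix.\hfill$\square$

\medskip
In case (b) the failure occurs on a linear plant with a linear controller. The construction follows Gold's diagonal argument for learning in the limit \cite{Gold}.

Theorem \ref{T:var} bears on two statements of \cite{FN}. Their Theorem 4 derives \eqref{E:old} in the limit under a feasibility hypothesis on their convex program. By (a), when $2\gamma_f\gamma_\kappa>1-\gamma$, no algorithm meeting requirements 2 and 3 can reach that conclusion from Assumptions \ref{A:sys}--\ref{A:data} alone. Their Theorem 3 asserts that a Lipschitz constant is estimated consistently from dense data, using an estimated noise bound. By the last claim above, this is false as stated, and no other deterministic estimator repairs it. Its proof replaces the estimated bound by the true one in difference quotients whose denominators tend to zero. With a known bound, consistency does hold, see also \cite{HRC}.

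\medskip
\textbf{Example: a loop that attains the margin $\mu$.}
\medskip

Let $n=2$ and $g(y)=Gy$. For the $\infty$-norm, take
\[
G=\begin{bmatrix}\gamma&0\\0&-\gamma\end{bmatrix},\qquad
B_0=\gamma_f\begin{bmatrix}1\\1\end{bmatrix},\qquad
\ell(y)=\frac{(1+\gamma)y_2-(1-\gamma)y_1}{2}.
\]
For the Euclidean norm, put $\beta=\sqrt{1-\gamma^2}$ and take
\[
G=\gamma\begin{bmatrix}\gamma&-\beta\\-\beta&-\gamma\end{bmatrix},\qquad
B_0=\gamma_f\begin{bmatrix}\beta\\\gamma\end{bmatrix},\qquad
\ell(y)=y_2.
\]
In both cases $\|G\|=\gamma$, $\|B_0\|=\gamma_f$, $\det(I\pm G)=1-\gamma^2$, and $\ell$ is $1$-Lipschitz. Define
\[
\tau\doteq(I-G)^{-1}B_0,\qquad p\doteq(I+G)^{-1}B_0.
\]
In the first case $\tau=\gamma_f(\frac1{1-\gamma},\frac1{1+\gamma})$ and $p=\gamma_f(\frac1{1+\gamma},\frac1{1-\gamma})$. In the second, $\tau=\gamma_f(1/\beta,0)$ and $p=\gamma_f(\beta,2\gamma)/\beta^2$. Hence, in both,
\begin{equation}
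\ell(\tau)=0,\qquad \ell(p)=P\doteq\gamma_f/\mu.\label{E:ext}
\end{equation}
The error $\Delta=\gamma_\Delta\ell$ vanishes on the curve $c(s)=s\tau$. The resulting loop matrix $J=G-\gamma_\Delta B_0\ell$ satisfies
\[
\det(I+J)=(1-\gamma^2)(1-\gamma_f\gamma_\Delta/\mu),
\]
so it has an eigenvalue below $-1$ as soon as $\gamma_f\gamma_\Delta>\mu$.

For instance, let $\gamma=0.1$ and $\gamma_f=1$. In either norm, the critical value of $\gamma_\kappa$ is $2.475$ for \textbf{Problem} 1, against $0.45$ for the two variants in Theorem \ref{T:var}.

\section*{Appendix}

\noindent\emph{Proof of Theorem \ref{T:stab}}. After translations, we may take $s=0$, $c(0)=g(0)=0$ and $\Delta(0)=0$. It suffices to find $m$ such that every trajectory of \eqref{E:loop} satisfies $\|y(m)\|\le\frac12\|y(0)\|$. Indeed, $F$ and $\hat\kappa$ are Lipschitz, so over $m$ steps the disturbances add at most a constant times their size, and \eqref{E:iss} follows by iteration.

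Put $w(t)\doteq-\Delta(y(t))$, so that $y(t+1)=g(y(t))+Bw(t)$. For every $x\in\R$,
\begin{align}
|w(t)|&\le\gamma_\Delta\|y(t)-c(x)\|+\eta|x|,\label{E:w}\\
\|y(t+1)-c(x)\|&\le\gamma\|y(t)-c(x)\|+\gamma_f|w(t)-x|.\label{E:y}
\end{align}

\emph{One state.} Every $y$ equals $c(x)$ for $x=(y-g(y))/B$. By \eqref{E:flat}, $|B\Delta(y)|\le2\eta|y|$. Thus $|F(y)|\le(\gamma+2\eta)|y|$, and any $\eta<(1-\gamma)/2$ works.

\emph{Euclidean norm.} Let $\nu\doteq1/(1-\gamma^2)$, so that $2\gamma\nu=1/\mu$. For all vectors $y,b$,
\[
\|y-\nu b\|^2=\nu\big(\|y-b\|^2-\gamma^2\|y\|^2\big)+\gamma^2\nu^2\|b\|^2.
\]
Take $b=Bw(t)$. Since $\|c(w(t))-b\|\le\gamma\|c(w(t))\|$ and $\|y(t+1)-b\|\le\gamma\|y(t)\|$, the identity gives
\begin{align*}
\|c(w(t))-\nu b\|^2&\le\gamma^2\nu^2\|b\|^2,\\
\|y(t+1)-\nu b\|^2&\le\gamma^2\nu\big(\|y(t)\|^2-\|y(t+1)\|^2\big)+\gamma^2\nu^2\|b\|^2.
\end{align*}
Therefore
\[
\|y(t+1)-c(w(t))\|^2\le2\gamma^2\nu\big(\|y(t)\|^2-\|y(t+1)\|^2\big)+(\gamma_f/\mu)^2w(t)^2.
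\]
Sum over $t<m$, and use \eqref{E:w} at time $t+1$ with $x=w(t)$. By Minkowski's inequality, $W_m\doteq(\sum_{t\le m}w(t)^2)^{1/2}$ satisfies
\[
W_m\le\gamma_\Delta(1+\gamma\sqrt{2\nu})\|y(0)\|+(\gamma_f\gamma_\Delta/\mu+\eta)W_m.
\]
Choose $\eta<1-\gamma_f\gamma_\Delta/\mu$. Then \eqref{E:y} with $x=0$ gives $\sum_{t\ge0}\|y(t)\|^2\le C\|y(0)\|^2$, with the same $C$ for all trajectories. Applied to the tails of a trajectory, this bound yields $\|y(m)\|^2\le C\|y(t)\|^2$ for $t\le m$. Hence $(m+1)\|y(m)\|^2\le C^2\|y(0)\|^2$, which suffices.

\emph{The $\infty$-norm.} Let $q\doteq\gamma_f\gamma_\Delta/(1-\gamma)$. If $q<1$, then $F$ is a contraction. For $q\ge1$ we claim that
\[
\theta\doteq\gamma\max_{0\le x\le1}(q+qx-x^2)<1.
\]
If $q\ge2$, then $\theta=\gamma(2q-1)$, and $\theta<1$ is equivalent to $\gamma_f\gamma_\Delta<\mu$. If $1\le q<2$, then $\theta=\gamma(q+q^2/4)<3\gamma$, which settles the case $\gamma\le1/3$. In the remaining case $\gamma_f\gamma_\Delta<8\mu/9$, and so $q+q^2/4\le9q/4-1<1/\gamma$.

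Fix an integer $l\ge1$ and a time $t\ge l$, and define
\[
W\doteq\max_{t-l\le i\le t}|w(i)|,\quad
S\doteq\gamma_f\gamma_\Delta\sum_{j=0}^{l-1}\gamma^jw(t-1-j),\quad
Z\doteq\gamma^l\big(\gamma_\Delta\|y(t-l)\|+qW\big).
\]
For $|x|\le1$ and $|w|\le W$ we have $|w-xW|\le W-xw$. Iterating \eqref{E:y} over $l$ steps therefore gives
\begin{equation}
\gamma_\Delta\|y(t)-c(xW)\|\le qW-xS+Z,\qquad|x|\le1.\label{E:win}
\end{equation}
With $x=\operatorname{sign}S$, \eqref{E:w} and \eqref{E:win} imply $|S|\le(q+\eta)W+Z-|w(t)|$. Now choose $x\in[-1,1]$ with $w(t)=xW$. By \eqref{E:w}, \eqref{E:y} and \eqref{E:win},
\[
|w(t+1)|\le\gamma\big(qW+|x||S|+Z\big)+\eta W\le(\theta+2\eta)W+2Z.
\]
Let $z(t)\doteq\max\{|w(t)|,(1-\gamma)\|y(t)\|/(2\gamma_f)\}$. Using also \eqref{E:y} with $x=0$, we obtain
\[
z(t+1)\le\max\Big\{\theta+2\eta+6q\gamma^l,\ \frac{1+\gamma}2\Big\}\max_{t-l\le i\le t}z(i).
\]
The factor is less than one for small $\eta$ and large $l$. Since $z(0),\ldots,z(l)$ are at most a constant times $\|y(0)\|$, the claim follows.

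\medskip
\emph{Proof of Theorem \ref{T:pos}}. Take any sequence of pairs from the sets $\mathcal F_N$, with $N\to\infty$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly on $Y$ to some $(\kappa',g')$. By Assumption \ref{A:data}, $|\kappa(y)+d-\kappa'(y)|\le\varepsilon$ for all $y\in Y$ and $|d|\le\varepsilon$. The choices $d=\pm\varepsilon$ give $\kappa'=\kappa$ on $Y$, and likewise $g'=g$. Hence $D_N\to0$ and $\sigma\to0$. For large $N$, the errors of $\kappa_0$ and $g_0$ on $Y$ are at most $\sigma^3$.

The map $y\mapsto y-g_0(y)$ is $(1+\gamma)$-Lipschitz, and its inverse is $(1-\gamma)^{-1}$-Lipschitz. It follows that $y\mapsto A(y)-y$ is $4/(1-\gamma)$-Lipschitz and is $O(\sigma)$ on $Y$. Thus $\hat\kappa_N$ has Lipschitz constant at most $\gamma_\kappa(1+4\sigma/(1-\gamma))$, and requirements 2 and 3 hold.

Choose $\alpha>0$ such that $c$ maps $H\doteq[-1-\alpha,1+\alpha]$ into the interior of $Y$. Let $s\in H\setminus\{0\}$ be a point where $c$, $\kappa\circ c$ and all the functions $\hat\kappa_N\circ c$ are differentiable; almost every $s$ qualifies. The images of $A(c(s))$ and $c((1+\sigma)s)$ under $y\mapsto y-g_0(y)$ both equal $(1+\sigma)sB+O(\sigma^3)$. Therefore
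\[
V_N\doteq\frac{A(c(s))-c(s)}{\sigma}\longrightarrow sc'(s).
\]
Freeze this direction and set $\kappa_1(y)\doteq\int_0^1\kappa_0(y+t\sigma^2V_N)\,dt$. This function is $\gamma_\kappa$-Lipschitz, and $|\hat\kappa_N(y)-\kappa_1(y)|\le O(\sigma)\|y-c(s)\|$. Its derivative at $c(s)$ in the direction $V_N$ is
\[
\frac{\kappa_0(c(s)+\sigma^2V_N)-\kappa_0(c(s))}{\sigma^2}
=\frac{\kappa(c(s+\sigma^2s))-\kappa(c(s))}{\sigma^2}+o(1)\longrightarrow s(\kappa\circ c)'(s).
\]
This derivative differs from $s(\hat\kappa_N\circ c)'(s)$ by at most $\gamma_\kappa\|V_N-sc'(s)\|+O(\sigma)$. With $\Delta_N\doteq\kappa-\hat\kappa_N$, bounded convergence gives
\begin{equation}
\int_H|(\Delta_N\circ c)'(s)|\,ds\longrightarrow0.\label{E:L1}
\end{equation}

Fix $\gamma_\Delta>2\gamma_\kappa$ with $\gamma_f\gamma_\Delta<\underline\mu$, and take $\eta$ from Theorem \ref{T:stab}. Let $\bar\Delta_N$ be $\Delta_N$ truncated at the levels $\pm\max_Y|\Delta_N|$. For large $N$ it is $\gamma_\Delta$-Lipschitz, and it satisfies \eqref{E:flat} for all $s$ and all $|x|>\alpha$. By the Hardy--Littlewood maximal inequality, it also satisfies \eqref{E:flat} for $|x|\le\alpha$, except on a set of $s\in[-1,1]$ whose measure is at most $2/\eta$ times the integral in \eqref{E:L1}. For the other values of $s$, Theorem \ref{T:stab} applies to $\kappa-\bar\Delta_N$. This controller equals $\hat\kappa_N$ on $Y$, and sensor noise acts as a further disturbance of norm at most $\gamma_fM\|e_y(t)\|$. Requirement 1 follows.

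\medskip
\emph{Proof of Corollary \ref{C:offset}}. The maps $s\mapsto s+\Delta_N(c(s))$ converge uniformly to the identity on $[-1,1]$, so their images cover this interval up to a set of vanishing measure. They are uniformly Lipschitz, so the images of the non-stabilized sets also have vanishing measure.

\medskip
\emph{Proof of Theorem \ref{T:neg}}. We use a classical fact: an asymptotically stable fixed point of a continuous map on $\R^n$ has fixed point index $1$, see \cite{KZ}.

Take $g(y)=Gy$ from the Example, padded with zeros if $n>2$. Fix sequences $\tilde y,d,v$ satisfying Assumption \ref{A:data}; the record then depends only on $\kappa$. Below, $B$ lies in the plane of the first two coordinates, and $\kappa$ depends only on these coordinates. The plane is invariant for \eqref{E:loop}, so we restrict all functions to it.

\emph{The family of systems.} Write $y=x\tau+zp/P$, so that $z=\ell(y)$ by \eqref{E:ext}. For $m\in\R$, define
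\[
\tau_m\doteq\tau+mp/P,\quad B_m\doteq(I-G)\tau_m,\quad p_m\doteq(I+G)^{-1}B_m,\quad \ell_m(y)\doteq z-mx.
\]
Since $2\gamma_\kappa P>1$, we can choose $L<L'<\gamma_\kappa$, $\frac12<\lambda_0<\lambda_1<1$ and $\eta>0$ with
\begin{equation}
\lambda_0(2LP-3\eta)>1.\label{E:choice}
\end{equation}
Let $\mathcal R$ be the set of $L'$-Lipschitz functions $r:\R\to\R$ that vanish outside $[-m_0,m_0]$. For $r\in\mathcal R$, put $\kappa_r(y)\doteq x\,r(z/x)$, with $\kappa_r=0$ for $x=0$. At $x\tau_m$, $x\ne0$, its differential is $r'(m)\ell_m+r(m)\,dx$ whenever $r'(m)$ exists. Choose $m_0>0$ so small that every $\kappa_r$ is $\gamma_\kappa$-Lipschitz and that, for $|m|\le m_0$,
\[
\lambda_1\|B_m\|\le\gamma_f,\qquad 2L\ell_m(p_m)\ge2LP-\eta.
\]
For $\lambda\in[\lambda_0,\lambda_1]$, the system with controller $\kappa_r$, input vector $B=\lambda B_m$ and $h=g-B\kappa_r$ is then admissible. Its operating points are $c(s)=\lambda s\tau_m$.

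\emph{Construction of the controller.} At stage $j$ we have a function $r_j\in\mathcal R$ with slope $-L$ on an open interval $I_j\subset[-m_0,m_0]$, and a compact set $K_j\subset I_j$ of positive measure. Any such triple serves for $j=1$. Run the algorithm on the record of $\kappa_{r_j}$ and set
\[
X_N(x,m)\doteq D(\kappa_{r_j}-\hat\kappa_N)(x\tau_m)\,p_m,\qquad(x,m)\in[\tfrac14,\tfrac12]\times K_j.
\]
By Rademacher's theorem, $X_N$ is defined almost everywhere. By requirement 3, $|X_N|\le M'$, with $M'$ independent of $j$ and $N$. By requirements 2 and 3, the differentials of $\kappa_{r_j}-\hat\kappa_N$ tend to zero weak-$*$ in $L^\infty$ on the planar section of $Y$. Hence the mean of $X_N$ tends to zero.

Choose $N_j>N_{j-1}$ for which this mean exceeds $-\eta/2$. The set $K_j'$ of $m\in K_j$ for which $X_{N_j}(\cdot,m)$ is defined almost everywhere and has mean above $-\eta/2$ has positive measure. For $m\in K_j'$, the set
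\[
S_j(m)\doteq\{x\in[\tfrac14,\tfrac12]:X_{N_j}(x,m)>-\eta\}
\]
has measure at least $\delta\doteq\eta/(8M')$.

Pick a density point $m_j\in K_j'$ that differs from the ratios $z/x$ of the first $N_j$ data points. Pick a closed interval $H_j\subset I_j$, centered at $m_j$, that contains none of these ratios. For a small $b_j\in(0,2^{-j}]$, let $r_{j+1}$ be the continuous function that
\begin{itemize}
\item equals $r_j$ at $m_j$ and outside $H_j$;
\item has slope $-L$ on $I_{j+1}\doteq\{m:|m-m_j|<b_j^2\}$;
\item has slope $+L$ for $b_j^2<|m-m_j|<b_j$;
\item is affine on each of the two remaining parts of $H_j$.
\end{itemize}
Since $L<L'$, we have $r_{j+1}\in\mathcal R$ if $b_j$ is small enough. Let $K_{j+1}$ be a compact subset of $K_j'\cap I_{j+1}$ of positive measure. This completes the stage.

All later changes take place in $I_{j+1}$. Thus $r_j$ converges to some $r\in\mathcal R$, with $\sup|r-r_{j+1}|=O(b_j^2)$. Moreover, $r=r_j$ outside $H_j$. The first $N_j$ data of $\kappa_r$ are therefore those of $\kappa_{r_j}$, and on them the algorithm returns the controller $\hat\kappa_{N_j}$ of stage $j$.

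\emph{Loss of stability.} Take $\kappa=\kappa_r$ and $m\in\bigcap_jK_j$. For every $i$,
\[
r(m+t)-r(m)=Lt+O(b_i^2),\qquad|t|\le b_i/2.
\]
Let $t_i\doteq b_i^{3/2}$. Fix $j$ and $x\in S_j(m)$, and put $\bar y\doteq x\tau_m$ and $\Delta\doteq\kappa_r-\hat\kappa_{N_j}$. As $i\to\infty$, the maps $\zeta\mapsto(\kappa_r(\bar y+t_i\zeta)-\kappa_r(\bar y))/t_i$ converge locally uniformly to $L\ell_m+r(m)\,dx$. Since $\hat\kappa_{N_j}$ is differentiable at $\bar y$, the same rescalings of $\Delta$ converge to the linear functional
\[
q=2L\ell_m+(r(m)-r_j(m))\,dx+D(\kappa_{r_j}-\hat\kappa_{N_j})(\bar y).
\]
For all large $j$, uniformly in $x\in S_j(m)$, we obtain $q(p_m)>2LP-3\eta$.

For each $j$, the sets $\{x\in S_j(m):\lambda q(\tau_m)=1\}$ are disjoint for distinct $\lambda$. We can therefore fix $\lambda\in[\lambda_0,\lambda_1]$ for which these sets are null for every $j$, and discard them. Take $B=\lambda B_m$ and $s=x/\lambda\in[0,1]$, so that $c(s)=\bar y$. The rescalings of $F$ at $\bar y$ converge locally uniformly to $J\doteq G-Bq$, and those of $F\circ F$ converge to $J^2$. By the choice of $\lambda$ and by \eqref{E:choice},
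\begin{align*}
\det(I-J)&=(1-\gamma^2)(1-\lambda q(\tau_m))\ne0,\\
\det(I+J)&=(1-\gamma^2)(1-\lambda q(p_m))<0.
\end{align*}
Suppose that $\bar y$ is asymptotically stable. Then it is an isolated fixed point of index $1$ for both $F$ and $F\circ F$. Computed on the ball of radius $t_i$ for large $i$, these indices equal $\operatorname{sign}\det(I-J)$ and $\operatorname{sign}\det(I-J^2)$. The two signs are opposite, a contradiction. The corresponding values of $s$ fill a set of measure at least $\delta$, which proves the theorem.

\medskip
\emph{Proof of Theorem \ref{T:free}}. Fix $g$ and the sequences $\tilde y,d,v$ as in the previous proof, and again work in the plane, now with coordinates $y=x\tau+ap$. A continuum is a compact connected set. We use three standard facts:
\begin{description}
\item[(i)] if a continuous function on a rectangle has opposite signs on the two vertical sides, its zero set contains a continuum meeting both horizontal sides;
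\item[(ii)] in a continuum, the closure of each component of a nonempty proper subset meets the relative boundary of that subset (boundary bumping, see \cite{Nad});
\item[(iii)] two disjoint continua in a closed strip, each meeting both edges, meet the two edges in the same order.
\end{description}

\emph{A random controller.} Choose $\Lambda\in(1,\gamma_\kappa P)$ and $T>0$ with $\Lambda(1+2/T)\le\gamma_\kappa P$. Let $\omega_1,\omega_2,\ldots$ be independent fair signs. Let $\psi$ vanish on $(-\infty,0]$, satisfy $\psi(iT)=\omega_i$ for $i\ge1$, and be affine between consecutive multiples of $T$. Define
\[
\kappa(y)\doteq r(a),\qquad r(a)\doteq\Lambda a\,\psi\Big(\ln\frac{\bar u}{\Lambda|a|}\Big),\qquad r(0)\doteq0.
\]
The function $r$ is odd and $|r|\le\bar u$. Since $a=\ell(y)/P$, the controller $\kappa$ is $\gamma_\kappa$-Lipschitz. The two systems have input vectors $\chi B_0$, $\chi=\pm1$.

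The first $N$ data depend on finitely many signs $\omega_i$, so the algorithm has only countably many possible outputs. It suffices to fix one of them, $\hat\kappa$, and to prove that the conclusion holds for it almost surely.

\emph{Periodic orbits.} For $a\ge0$, write $\hat\kappa(x\tau\pm ap)=E(x,a)\pm O(x,a)$. Consider system $\chi$ at the point $x_0\tau$, that is, at $s=\chi x_0$. From $G\tau=\tau-B_0$ and $Gp=B_0-p$ we get
\[
F(x\tau\pm ap)=x\tau\mp ap+B_0(-\Phi_1\pm\Phi_2),
\]
where
\[
\Phi_1\doteq x-x_0-\chi\big(E(x,a)-E(x_0,0)\big),\qquad
\Phi_2\doteq a+\chi\big(O(x,a)-r(a)\big).
\]
Call $(x_0,\chi)$ \emph{good} if $o\doteq(x_0,0)$ is the only common zero of $\Phi_1$ and $\Phi_2$ with $a\ge0$. Any other common zero gives a second equilibrium or an orbit of period two. Such an orbit lies within distance $4\bar u\gamma_f/(1-\gamma)$ of $x_0\tau$, hence in $Y$ when $|x_0|\le1$.

Suppose that $(x_0,\chi)$ is good for some $\omega$. Since $\Phi_2(x,0)=0$, the point $o$ is the only zero of $\Phi_1$ on the line $a=0$. Apply (i) to $\Phi_1$ on the rectangle $|x-x_0|\le3\bar u$, $0\le a\le3\bar u$. Remove $o$ from the resulting continuum, and let $\Gamma$ be a component of the remainder that meets the top side. By (ii), $\Gamma\cup\{o\}$ is a continuum. Since $\Phi_1$ does not depend on $\omega$, we choose $\Gamma$ independently of $\omega$. On the top side $\Phi_2>0$. Hence $\Phi_2>0$ on all of $\Gamma$ whenever $(x_0,\chi)$ is good.

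Call $(x_0,\chi)$ \emph{signed} if, in addition, $\chi O>0$ on $\Gamma\cap\{a\le\alpha\}$ for some $\alpha>0$. If it is not signed, there are points $(x_i,a_i)\in\Gamma$ with $a_i\to0$ and $\chi O(x_i,a_i)\le0$. Along a sparse subsequence, the events $r(a_i)=\chi\Lambda a_i$ are independent and have probability at least $1/4$. Almost surely one of them occurs, and then $\Phi_2(x_i,a_i)\le(1-\Lambda)a_i<0$. Thus only signed pairs can be good with positive probability.

\emph{Counting.} We show that only countably many $x_0$ are signed for both values of $\chi$. We may fix a common rational $\alpha\in(0,3\bar u)$. By (ii), for each such $x_0$ and each $\chi$, the strip $0\le a\le\alpha$ contains a continuum joining $(x_0,0)$ to a point $(t_\chi(x_0),\alpha)$, on which $\chi O>0$ except at $(x_0,0)$. In particular, $t_+(x_0)\ne t_-(x_0)$.

For $x_0<x_1$, the continua at $x_0$ and $x_1$ with opposite $\chi$ are disjoint. By (iii),
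\[
t_+(x_0)<t_-(x_1),\qquad t_-(x_0)<t_+(x_1).
\]
Hence the nonempty intervals $(t_+(x_0),t_-(x_0))$ are pairwise disjoint, and so are the nonempty intervals $(t_-(x_0),t_+(x_0))$. Both families are countable, as claimed.

For each $\chi$, the set of $(x_0,\omega)$ for which $(x_0,\chi)$ is not good is a countable union of compact sets, so Fubini's theorem applies. Almost surely, the set of $x_0$ that are good for both values of $\chi$ is null. One of the two systems then fails on at least half of $[-1,1]$.

\medskip
\emph{Proof of Theorem \ref{T:var}}. Let $2\gamma_f\gamma_\kappa<1-\gamma$. Return a $\gamma_\kappa$-Lipschitz function that minimizes $\max_{k<N}|\tilde u(k)-\hat\kappa_N(\tilde y(k))|$. This rule does not use $\varepsilon$. The minimum is at most $\varepsilon$, so $\hat\kappa_N\to\kappa$ uniformly on $Y$, as in the proof of Theorem \ref{T:pos}. Every map \eqref{E:loop} is a contraction, and both modified problems are solved.

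Now let $2\gamma_f\gamma_\kappa>1-\gamma$, and consider an algorithm meeting requirements 2 and 3. Choose $L<\gamma_\kappa$ and $\eta>0$ with $\gamma_f(2L-\eta)>1-\gamma$. Take $g(y)=-\gamma y$, $B=(\gamma_f,0,\ldots,0)$ and $\kappa(y)=r(y_1)$, and fix $\tilde y$ and $v$. The first axis is invariant, and the operating points fill the segment $H$ of it given by $|y_1|\le\gamma_f/(1+\gamma)$. Primes denote derivatives along this axis. An operating point at which
\begin{equation}
r'=L,\qquad\hat\kappa_N'<-L+\eta\label{E:bad}
\end{equation}
is unstable, since there $F'=-\gamma-\gamma_f\Delta'<-1$.

(a) Fix also $d$. Let $I_1,I_2,\ldots$ be disjoint open subintervals of $H$, and let $r_1(x)=-Lx$. At stage $j$, the function $r_j$ has slope $-L$ on $I_j$. By requirement 2, for some $N_j>N_{j-1}$ the mean of $\hat\kappa_{N_j}'$ on $I_j$ is below $-L+\eta$. Choose $x_j\in I_j$ with $\hat\kappa_{N_j}'(x_j)<-L+\eta$, different from the first coordinates of the first $N_j$ data points. Change $r_j$ on a small subinterval of $I_j$ that avoids these coordinates, so that the new function $r_{j+1}$ is $\gamma_\kappa$-Lipschitz and has slope $L$ near $x_j$. For every $j$, the limit $r$ produces the same $\hat\kappa_{N_j}$, and \eqref{E:bad} holds at $x_j$.

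(b) Let $r_j$ be piecewise affine with slopes $-L$ and $\gamma_\kappa$, with $|r_j(x)-Lx|\le4^{-j}$ for all $x$. Arrange that the slope is $-L$ on a set $S_j\subset H$ of relative measure $(\gamma_\kappa-L)/(\gamma_\kappa+L)$. Put $\varepsilon_j\doteq1-3\cdot4^{-j}$ and
\[
T_j\doteq\{(y,u)\in Y\times\R:|u-r_j(y_1)|\le\varepsilon_j\}.
\]
Points of $T_j$ satisfy $|u-Ly_1|\le1-2\cdot4^{-j}$, while $T_{j+1}$ contains all points of $Y\times\R$ with $|u-Ly_1|\le1-4^{-j}$. So the sets $T_j$ increase, and their union is dense in $\{(y,u)\in Y\times\R:|u-Ly_1|\le1\}$.

At stage $j$, the pairs $(\tilde y(k),\tilde u(k))$ recorded so far lie in $T_j$. Extend them to a dense sequence in $T_j$, which is possible because every tail of $\tilde y$ is dense in $Y$. This record is admissible for $r_j$ with noise bound $\varepsilon_j$. By requirements 2 and 3, $\hat\kappa_N'\to r_j'$ weak-$*$ on $H$. Cut the record at an index $N_j>N_{j-1}$ such that the data are $1/j$-dense in $T_j$ and the mean of $\hat\kappa_{N_j}'$ on $S_j$ is below $-L+\eta/2$. Since $|\hat\kappa_{N_j}'|\le M$, we have $\hat\kappa_{N_j}'<-L+\eta$ on a subset of $H$ whose measure is bounded below by a positive constant independent of $j$. The record built from all the stages is admissible for $r(x)=Lx$ with $\varepsilon=1$. By \eqref{E:bad}, requirement 1 fails on it.

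For the last claim, suppose that a consistent estimator exists, and repeat the construction in (b) with any $L\in(0,\gamma_\kappa)$. The least Lipschitz constant of $y\mapsto r_j(y_1)$ on $Y$ is $\gamma_\kappa$. Stage $j$ can therefore be cut when the data are $1/j$-dense in $T_j$ and the estimate exceeds $(L+\gamma_\kappa)/2$. On the final record the true constant is $L$, and the estimates do not converge to it, a contradiction.

\end{document}
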